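\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}_\xi}
\newcommand{\LL}{\mathcal{L}_{\rm L}}
\newcommand{\LP}{\mathcal{L}_{\rm P}}
\newcommand{\PL}{\mathcal{P}_{\rm L}}
\newcommand{\PP}{\mathcal{P}_{\rm P}}
\newcommand{\PA}{\mathcal{P}_{\rm A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dff}{\triangleq}

\title{\Large\bf Probability-Maximizing Detection of Weak Changes:\\ The Asymptotic Pollak--Lorden Trade-off\\ Far Below the Information Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the largest probability with which a change can be detected within $\xi$ observations when the average run length to false alarm is at least $\eps$. Tajer and Heydari bounded the Pollak- and Lorden-type minimax values by a survival-weighted average, which a truncated Shiryaev--Roberts (TSR) rule maximizes. They also proved that a constant-boundary TSR rule is asymptotically minimax for windows above the information scale $(\log\eps)/I$, where $I$ is the Kullback--Leibler divergence. We determine how much the bound and the rules can be improved far below that scale. The setting is one weak change in a one-parameter exponential family, with $1/b\ll\xi I\ll b$, where $b\sim\log(\eps/\xi)$ and $b/\xi$ converges to a limit in the range of the family's rate function. Success probabilities vanish in this regime, so rules are compared by ratios. Randomized rules are allowed.

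In this regime we find the optimal value, including its constant, of every convex combination of the two minimax criteria. It is attained asymptotically by a randomly inspected moving sum with tapered weights. The average bound is asymptotically tight for Pollak's criterion and is not tight for Lorden's. The ratio of the Lorden value to the Pollak value tends to $4/e^2$ for Gaussian data, and the infimum of its limit over families is $1/e$. Every rule that is asymptotically optimal for the average or the Pollak criterion, including the state-dependent TSR rule, achieves a vanishing fraction of the Lorden value. The constant-boundary TSR rule achieves a vanishing fraction of both minimax values, whichever feasible boundary is used.
\end{abstract}

\section{Introduction}

Minimax change detection has two standard formulations. Lorden's guards against the worst onset and the worst history preceding it~\cite{Lorden}. Pollak's guards against the worst onset and averages over histories~\cite{Pollak}. For expected delay, the distinction disappears to first order. If the average run length (ARL) to false alarm is $\eps$ and the post-change information number is $I$, both optimal delays are asymptotic to $(\log\eps)/I$, and CuSum attains both~\cite{Lorden,Lai98}.

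The probability-maximizing approach, which originates with Bojdecki~\cite{Bojdecki}, scores a rule by its chance of stopping within $\xi$ observations of the onset. The two formulations also agree in the cases of this problem that have been solved. For $\xi=1$, the Shewhart test is exactly optimal under both~\cite{PK,M14}. For general $\xi$, Tajer and Heydari~\cite{TH} bounded both criteria by a survival-weighted average. They showed that this average is maximized by comparing the truncated Shiryaev--Roberts (TSR) statistic with a state-dependent boundary. They also showed that a constant boundary is asymptotically minimax under both criteria when $\liminf\xi I/\log\eps>1$, in which case the success probability tends to one.

Below that scale, \cite{TH} leaves open whether the average bound is attained and whether TSR rules remain minimax. We answer both questions for a single weak change in an exponential family, when the window is long in samples but far below the information scale. The regime is stated in~\eqref{eq:regime}. It includes, for example, Gaussian shifts with a fixed signal energy per window and $1\ll\log(\eps/\xi)\ll\xi$. Within it, we obtain three results.
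\begin{enumerate}
\item \textbf{Exact minimax constants.} The Pollak value is asymptotic to the average bound. The Lorden value is smaller by an explicit factor, which is $4/e^2\approx0.541$ for Gaussian data. The factor always lies in $(1/e,1)$ and can be arbitrarily close to $1/e$ (Corollary~\ref{cor:values}).

\item \textbf{The full trade-off.} No rule is asymptotically optimal under both criteria. We determine the optimum of each convex combination of the two, construct randomized rules that attain it, and identify the resulting frontier (Theorem~\ref{thm:main} and Corollary~\ref{cor:frontier}).

\item \textbf{An unbounded loss for TSR rules.} Asymptotic optimality for the average criterion forces the Lorden efficiency to zero. Both rules of~\cite{TH} can therefore be improved by an unbounded factor under Lorden's criterion (Theorem~\ref{thm:tsr}). The loss of the constant-boundary rule exceeds any prescribed factor even for a suitable fixed Gaussian pair with $\xi$ proportional to $\log\eps$ (Corollary~\ref{cor:fixed}).
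\end{enumerate}

The mechanism can be described informally. In a short window, an alarm requires an unusually strong run of evidence. If the change starts inside that run, detection owes something to favorable pre-change noise. Pollak's criterion gives credit for such luck, and the TSR statistic exploits it fully. Lorden's criterion requires success after an ordinary history as well. To serve those onsets, a rule must stop on a run that is shorter than the window, so that the change can start before the run does.

Several other lines of work are close to ours. Window-limited CuSum and finite moving average tests for transient changes are studied in~\cite{GFN,SST}, and an optimal rule for geometrically distributed durations is given in~\cite{TBKN}. Noonan and Zhigljavsky~\cite{NZ} and Wu and Siegmund~\cite{WS} approximate the power of specific charts, the latter also for signals below the alarm level. Those approximations do not provide converses over all stopping rules. Our proofs borrow four ideas. The change-of-measure identity for the average criterion is from~\cite{TH}. Treating Lorden's onset as chosen from past data is due to Ritov~\cite{Ritov} and Moustakides~\cite{M08}. Computing moments by ordered integrals is standard for exponential functionals of L\'evy processes~\cite{BY}. Weighted moving sums, and run-length bounds for them based on positive dependence, go back to Lai~\cite{Lai74}.

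Section~\ref{sec:model} gives the model. Section~\ref{sec:upper} proves the converse, and Section~\ref{sec:attain} constructs matching rules. Section~\ref{sec:tsr} treats the TSR rules, Section~\ref{sec:num} evaluates the Gaussian frontier, and Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

\section{Observation Model and Probability-Maximizing Formulation}\label{sec:model}

\subsection{Observation Model}

The observations $X_1,X_2,\dots$ are independent and generate the filtration $\{\F_t\}$. Under $\P_\infty$ they all have law $F_0$. Under $\P_\gamma$ they have law $F_0$ before time $\gamma$ and law $F_1$ from then on. Only the first $\xi$ post-change observations matter, so this is the one-episode case of~\cite{TH}.

Let $Z_t=z(X_t)$ have mean $0$ and variance $1$ under $F_0$. Assume that $\psi(x)\dff\log\E_\infty[e^{xZ_1}]$ is finite on an open interval containing $[0,\bar\zeta]$, where $\bar\zeta>0$. For a signal strength $\eta\in(0,\bar\zeta]$, the likelihood ratios are
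\begin{align}
\ell_t\dff\frac{dF_1}{dF_0}(X_t)=e^{\eta Z_t-\psi(\eta)}\ ,\qquad L_n\dff\ell_1\cdots\ell_n\ .
\end{align}
Put $h(x)\dff x\psi'(x)-\psi(x)$, so that $I\dff{\sf D}_{\rm KL}(F_1\|F_0)=h(\eta)$. We write $\|\cdot\|_p$ for the $L^p(\P_\infty)$ norm and $\E[V;H]$ for $\E[V\mathbf 1_H]$.

\subsection{Minimax and Average Criteria}

A rule is a stopping time $\tau\ge0$, which may use auxiliary randomness independent of the data. The Lorden-type criterion $\LL(\tau)$ is the largest $p\in[0,1]$ such that, almost surely,
\begin{align}\label{eq:lorden}
\P_\gamma(\gamma\le\tau<\gamma+\xi\mid\F_{\gamma-1})\ \ge\ p\,\P_\gamma(\tau\ge\gamma\mid\F_{\gamma-1})\qquad\text{for all }\gamma\ge1\ .
\end{align}
The Pollak-type criterion $\LP(\tau)$ is defined in the same way without conditioning on $\F_{\gamma-1}$. For $0<\E_\infty[\tau]<\infty$, the survival-weighted average is
\begin{align}
\A(\tau)\dff\frac{1}{\E_\infty[\tau]}\sum_{\gamma\ge1}\P_\gamma(\gamma\le\tau<\gamma+\xi)\ .
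\end{align}
The definitions give $\LL\le\LP\le\A$.

A rule is \emph{feasible} if $\eps\le\E_\infty[\tau]<\infty$. Finiteness costs nothing, because replacing $\tau$ by $\min\{\tau,n\}$ lowers neither minimax criterion. The suprema of the three criteria over feasible rules are denoted by $\PL\le\PP\le\PA$. For $Q\in\{{\rm L},{\rm P}\}$, the \emph{efficiency} of $\tau$ is $\mathcal L_Q(\tau)/\mathcal P_Q$.

\subsection{Truncated Shiryaev--Roberts Rules}

The TSR statistic and the constant-boundary rule are
\begin{align}
W_t\dff\sum_{\gamma=\max\{1,t-\xi+1\}}^{t}\ell_\gamma\cdots\ell_t\ ,\qquad \tau_A^{\rm c}\dff\inf\{t\ge1:W_t\ge A\}\ .
\end{align}
By \cite[Lemma~1]{TH},
\begin{align}\label{eq:identity}
\A(\tau)=\E_\infty[W_\tau]/\E_\infty[\tau]\ .
\end{align}
The state-dependent TSR rule of \cite[Theorem~3]{TH} is feasible and attains $\PA$. We use no other property of it.

\subsection{Weak Changes Far Below the Information Scale}

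The law $F_0$ and the statistic $z$ are fixed, while $\eta$ and $\xi$ vary along a sequence $\eps\to\infty$. With $b\dff\log(\eps\eta/\sqrt\xi)$, we assume
\begin{align}\label{eq:regime}
\frac{\xi I}{b}\to0\ ,\qquad \xi I\,b\to\infty\ ,\qquad \frac b\xi\to h(\zeta_\infty)\quad\text{for some }\zeta_\infty\in[0,\bar\zeta)\ .
\end{align}
The first condition puts the window far below the information scale. The second makes the data much more useful than blind stopping. The third requires at least order $b$ samples per window, and together with the first it forces $\eta\to0$.

Let $\zeta>0$ solve $\xi h(\zeta)=b$, and define
\begin{align}\label{eq:scales}
\kappa\dff\frac\zeta\eta\ ,\qquad k\dff\frac{\kappa}{\psi(\zeta)}\ ,\qquad \Lambda\dff e^{\xi(\eta\psi'(\zeta)-\psi(\eta))}\ ,\qquad \Pi\dff\frac{k\Lambda}{e\,\eps}\ .
\end{align}
Here $\zeta$ is the exponential tilt of a window rare enough to justify an alarm, and $\Lambda$ is the likelihood ratio of such a window. The criteria will differ in how they treat the oldest $O(k)$ samples of the window. The family enters the trade-off through
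\begin{align}
\phi(g)\dff\begin{cases}\psi(g\zeta_\infty)/\psi(\zeta_\infty)\ ,&\zeta_\infty>0\\ g^2\ ,&\zeta_\infty=0\end{cases}\qquad g\in[0,1]\ .
\end{align}
This is an increasing, strictly convex bijection of $[0,1]$. For $\omega\in[0,1]$, put $\rho\dff1-\omega$, $g_\omega\dff\phi^{-1}(\omega)$, and
\begin{align}\label{eq:K}
K(\omega)\dff\exp\int_0^1\log\max\Big\{1,\frac{1-\omega}{1-\phi(g)}\Big\}\,dg\ .
\end{align}
Finally, let $\Psi(x)\dff\log\E_\infty[\ell_1^x]=\psi(x\eta)-x\psi(\eta)$ and $c\dff\Psi(\kappa)/\kappa$, so that $\|L_n\|_\kappa=e^{cn}$. We write $u\asymp v$ when $u/v$ is bounded away from $0$ and $\infty$.

\begin{lemma}[Scales]\label{lem:scales}
Under~\eqref{eq:regime}, the quantities $b$, $\kappa$, $k$ and $\xi/k$ tend to infinity, $b\sim\log(\eps/\xi)$, and
\begin{align}\label{eq:rel}
k\eta^2\to0\ ,\qquad ck\to1\ ,\qquad \xi\zeta^2\asymp\frac{\kappa\xi}{k}\asymp b\ ,\qquad \frac{e^{-b}}{\sqrt b}\asymp\frac k\eps\ ,\qquad \Lambda=e^{c\xi+b/\kappa}\ .
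\end{align}
If $\zeta'\sim\zeta$, then $\psi(\zeta')\sim\psi(\zeta)$, and $\psi(g\zeta')/\psi(\zeta')\to\phi(g)$ uniformly on $[0,1]$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:scales}.\end{proof}

In particular $\xi/\eps\ll\Pi\ll1$, where $\xi/\eps$ is the order of the success probability of blind stopping.

\section{Probability-Maximizing Detection: A Joint Upper Bound}\label{sec:upper}

We bound $\rho\A+\omega\LL$ in three steps:
\begin{enumerate}
\item we apply Lorden's guarantee only to onsets that follow a quiet stretch of data, which gives a weighted Shiryaev--Roberts statistic;
\item we dominate that statistic by Shiryaev--Roberts statistics with a head start, and bound their high moments; and
\item we convert the moment bounds into tail bounds.
\end{enumerate}

The first step holds for any pair $F_1\ll F_0$. Given $\delta>0$ and integers $j,D\ge1$, put $N\dff\xi+j-1$ and
\begin{align}\label{eq:V}
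\chi_n\dff\mathbf 1\Big\{\max_{1\le i\le D}|\log(\ell_{n+1}\cdots\ell_{n+i})|\le\delta\Big\}\ ,\qquad V\dff\sum_{n=1}^N(\rho+\omega\chi_n)L_n\ .
\end{align}
In~\eqref{eq:V}, time runs backward from the alarm. Thus $\chi_n=1$ means that the $D$ samples preceding the candidate onset at lag $n$ carry almost no evidence. Let $\alpha\dff\P_\infty(\chi_1=0)$.

\begin{lemma}[Finite-sample bound]\label{lem:finite}
If $N+D\le\eps$, then for every feasible $\tau$, every $\omega\in[0,1]$ and every $\lambda>0$,
\begin{align}\label{eq:finite}
(1-2\alpha)\big[\rho\A(\tau)+\omega\LL(\tau)\big]\le\frac\lambda\eps+\frac2j\,\E_\infty[(V-\lambda)^+]\ .
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{app:finite}.\end{proof}

Once $\chi_n=1$, the next $D$ products $L_{n+i}$ are all close to $L_n$. This leads to the head-start statistic
\begin{align}
U_n(a)\dff aL_n+\rho\sum_{i=1}^nL_i\ .
\end{align}
The function $K$ arises from its moments.

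\begin{lemma}[Moments with a head start]\label{lem:moment}
For integers $n\ge1$ and $m\ge2$ with $m\eta\le\bar\zeta$, and for $a\ge0$,
\begin{align}\label{eq:moment}
\E_\infty[U_n(a)^m]\le e^{(n+a+1)\Psi(m)}\,\frac{m!}{\Psi(m)^m}\prod_{i=0}^{m-1}\max\Big\{1,\frac{\rho}{1-\Psi(i)/\Psi(m)}\Big\}\ .
\end{align}
Consequently, under~\eqref{eq:regime} and uniformly for $n+a=O(k)$,
\begin{align}\label{eq:norm}
\|U_n(a)\|_\kappa\le(1+o(1))\,K(\omega)\,k\,e^{(n+a)/k-1}\ .
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{app:moment}.\end{proof}

Since $\kappa$ may grow arbitrarily slowly, Chernoff bounds are too crude for the last step. We need the Bahadur--Rao factor $b^{-1/2}$~\cite{BR}, up to constants.

\begin{lemma}[Tail estimates]\label{lem:tail}
Under~\eqref{eq:regime}, there is a constant $C$ for which the following hold when $\eps$ is large.
\begin{enumerate}
\item For $n=\lfloor\xi/2\rfloor$ and all $x>0$, $\ \E_\infty[(L_n-x)^+]\le Cb^{-1/2}\,x\,(e^{cn}/x)^\kappa$.
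\item Let $\zeta'\sim\zeta$ and $w_1,\dots,w_\xi\in[0,1]$, with at least half of the $w_i$ equal to $1$. Then
\begin{align}
\P_\infty\Big(\sum_iw_iZ_i\ge\sum_iw_i\psi'(\zeta'w_i)\Big)\ge C^{-1}b^{-1/2}\exp\Big(-\sum_ih(\zeta'w_i)\Big)\ .
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:tail}.\end{proof}

\begin{theorem}[Joint upper bound]\label{thm:upper}
Under~\eqref{eq:regime}, for each $\omega\in[0,1]$,
\begin{align}
\sup_{\tau\ {\rm feasible}}\big[(1-\omega)\A(\tau)+\omega\LL(\tau)\big]\le(K(\omega)+o(1))\,\Pi\ .
\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\section{Probability-Maximizing Detection: The Optimal Trade-off}\label{sec:attain}

We now attain the bound, with $\LP$ in place of $\A$. Fix $\omega\in[0,1]$ and $\delta\in(0,1)$, and let $\sigma(g)\dff\max\{1-\phi(g),\delta\}$. Define
\begin{align}
G_0\dff g_\omega\ ,\qquad G_{p+1}\dff\min\{1,\,G_p+\sigma(G_p)/k\}\ ,\qquad M\dff\min\{p:G_p=1\}\ .
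\end{align}
Put $a\dff\lfloor g_\omega k\rfloor$, $n_0\dff\xi-a$ and $D\dff a+M$. Since $M\le k/\delta+1$, we have $D=O(k)=o(\xi)$. The weight at lag $i$ is
\begin{align}
w_i\dff G_{n_0-i+1}\quad(1\le i\le n_0)\ ,\qquad w_i\dff0\quad(n_0<i\le\xi)\ .
\end{align}
The oldest $a$ samples are thus discarded, and the next $M$ are tapered. Let $\zeta'$ solve $\sum_ih(\zeta'w_i)=b-\sqrt\kappa$, and put
\begin{align}
Y\dff\sum_{i=1}^\xi w_iZ_i\ ,\qquad y\dff\sum_{i=1}^\xi w_i\psi'(\zeta'w_i)\ ,\qquad q\dff\frac1{\eps\,\P_\infty(Y\ge y)}\ .
\end{align}

\begin{lemma}[Evidence at an alarm]\label{lem:filter}
Under~\eqref{eq:regime}, $\zeta'$ exists for large $\eps$, and $qk\to0$. On the event $\{Y\ge y\}$,
\begin{align}\label{eq:U}
U\dff aL_{n_0}+\rho\sum_{n=\xi-D+1}^{n_0}L_n\ \ge\ (K_\delta(\omega)-o(1))\,\eps\Pi\ ,
\end{align}
where the $o(1)$ term is nonrandom and $K_\delta(\omega)\dff\exp\int_{g_\omega}^1\log(\rho/\sigma(g))\,dg$, with $K_\delta(1)\dff1$.
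\end{lemma}
\begin{proof}See Appendix~\ref{app:filter}.\end{proof}

\begin{definition}[Tapered rule]
Simulate $Z_t$ for $t\le0$ from the nominal law, and let $Y_t\dff\sum_{i=1}^\xi w_iZ_{t-i+1}$. Inspect each time $t\ge1$ independently with probability $q$. The rule $\tau_{\omega,\delta}$ stops at the first inspected time at which $Y_t\ge y$.
\end{definition}

Random inspection makes nearby alarm opportunities almost disjoint, and it makes conditioning on survival harmless.

\begin{theorem}[Optimal trade-off]\label{thm:main}
Under~\eqref{eq:regime}, for each $\omega\in[0,1]$,
\begin{align}\label{eq:main}
\sup_{\tau\ {\rm feasible}}\big[(1-\omega)\LP(\tau)+\omega\LL(\tau)\big]\ \sim\ K(\omega)\,\Pi\ .
\end{align}
The same holds with $\A$ in place of $\LP$. The rules $\tau_{\omega,\delta}$ are feasible and attain this value asymptotically if $\delta\to0$ sufficiently slowly.
\end{theorem}
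\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{corollary}[Minimax values]\label{cor:values}
Under~\eqref{eq:regime}, $\PL\sim\Pi$ and $\PP\sim\PA\sim K(0)\Pi$. Hence
\begin{align}
\frac{\PL}{\PP}\ \longrightarrow\ \exp\int_0^1\log(1-\phi(g))\,dg\ \in\ (1/e,1)\ .
\end{align}
The limit is $4/e^2$ for Gaussian mean shifts, and for every family when $b=o(\xi)$. Its infimum over families and over $\zeta_\infty$ is $1/e$.
\end{corollary}
\begin{proof}
Take $\omega=1$ and $\omega=0$ in Theorem~\ref{thm:main}. We have $0<\phi(g)<g$ on $(0,1)$ and $\int_0^1\log(1-g)\,dg=-1$. In the two stated cases $\phi(g)=g^2$, and the integral is $2\log2-2$. If $Z_1$ is uniform on $\{-1,1\}$ under $F_0$, then $\psi=\log\cosh$, and $\phi(g)\to g$ as $\zeta_\infty\to\infty$. Dominated convergence gives the last claim.
\end{proof}

\begin{corollary}[Frontier]\label{cor:frontier}
Assume~\eqref{eq:regime} and let $\omega\in[0,1)$. Every sequence of feasible rules that asymptotically attains~\eqref{eq:main} satisfies
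\begin{align}\label{eq:frontier}
\frac{\LP(\tau)}{\Pi}\to\frac{1-\omega g_\omega}{1-\omega}\,K(\omega)\ ,\qquad \frac{\LL(\tau)}{\Pi}\to g_\omega K(\omega)\ .
\end{align}
The statement remains true with $\A$ in place of $\LP$ throughout.
\end{corollary}
\begin{proof}
Differentiating under the integral in~\eqref{eq:K} gives $K'(\omega)=-K(\omega)(1-g_\omega)/(1-\omega)$, as a right derivative at $0$. The pair of ratios in~\eqref{eq:frontier} is bounded. By Theorem~\ref{thm:upper}, each of its limit points $(u,v)$ satisfies $(1-\omega')u+\omega'v\le K(\omega')$ for all $\omega'$, and equality holds at $\omega'=\omega$.

If $\omega>0$, tangency gives $v-u=K'(\omega)$, and solving the two equations gives~\eqref{eq:frontier}. If $\omega=0$, then $u=K(0)$ and $v-u\le K'(0)=-K(0)$, so $v=0$.
\end{proof}

\paragraph{A nonrandomized Lorden-optimal rule.}
Suppose that $Z_1$ has no atoms, and take $\omega=1$, so that $a=\lfloor k\rfloor$. At each multiple of $a$ that is at least $\xi-a$, compare the plain sum of the last $\xi-a$ values of $Z_t$ with its upper $a/\eps$ quantile $y'$ under $\P_\infty$. Stop at the first exceedance.

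By the association inequality in Appendix~\ref{app:main}, the first $i$ tests are all passed with probability at least $(1-a/\eps)^i$, so the ARL is at least $\eps$. Every admissible window contains one complete test, and $y'\ge y$ because $qk\to0$. Hence~\eqref{eq:U} gives $\LL\ge\E_\infty[L_{n_0};Y\ge y']\ge(1-o(1))\Pi$.

\section{Minimax Guarantees of TSR Rules}\label{sec:tsr}

The case $\omega=0$ of Corollary~\ref{cor:frontier} places the rules of~\cite{TH} at the end of the frontier where the Lorden efficiency is zero.

\begin{theorem}[Vanishing efficiency]\label{thm:tsr}
Under~\eqref{eq:regime}, the following statements hold.
\begin{enumerate}
\item If $\tau$ is feasible and $\A(\tau)\sim\PA$, then $\LL(\tau)/\PL\to0$. This covers the state-dependent TSR rule and every asymptotically Pollak-optimal rule.
\item For any boundaries $A=A_\eps$ with $\E_\infty[\tau^{\rm c}_A]\ge\eps$,
\begin{align}
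\mathcal L_Q(\tau^{\rm c}_A)/\mathcal P_Q\to0\ ,\qquad Q\in\{{\rm L},{\rm P}\}\ .
\end{align}
\item If in addition $\E_\infty[\tau^{\rm c}_A]\sim\eps$, then $\A(\tau^{\rm c}_A)\sim\PA$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:tsr}.\end{proof}

The Pollak loss in the second statement occurs at $\gamma=1$, where the statistic has no history. By the first statement, no initialization or boundary can remove the Lorden loss while preserving average optimality.

Condition~\eqref{eq:regime} imposes no rate on $\xi I/b\to0$. The results therefore also apply to the asymptotic setting of~\cite{TH}, in which both distributions are fixed.

\begin{corollary}[Fixed Gaussian distributions]\label{cor:fixed}
For each $\delta>0$ there is $r_0>0$ with the following property. Fix $F_0=\mathcal N(0,1)$, $F_1=\mathcal N(\mu,1)$ and $r$, where $\mu>0$ and $\mu^2\le r\le r_0$. Let $\xi=\lceil r(\log\eps)/I\rceil$. Then, for all large $\eps$,
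\begin{align}
\big|\PL/\PP-4/e^2\big|<\delta\ ,
\end{align}
and every feasible constant-boundary TSR rule has efficiency below $\delta$ under both criteria.
\end{corollary}
\begin{proof}
For fixed $(\mu,r)$ and $\eps\to\infty$, we have $\xi I/b\to r$, $\xi Ib\to\infty$ and $b/\xi\to\mu^2/(2r)\le1/2$. If the claim failed, there would be pairs $(\mu_n,r_n)$ with $r_n\to0$, each violating it at arbitrarily large $\eps$. Choose such $\eps_n$ large enough, and pass to a subsequence along which $b/\xi$ converges. This sequence satisfies~\eqref{eq:regime}, contradicting Corollary~\ref{cor:values} or Theorem~\ref{thm:tsr}.
\end{proof}

\section{Numerical Evaluation of the Gaussian Frontier}\label{sec:num}

For Gaussian mean shifts, $\psi(x)=h(x)=x^2/2$. Under~\eqref{eq:regime}, Corollary~\ref{cor:values} becomes
\begin{align}
\PL\sim\frac1e\cdot\frac\xi\eps\cdot\frac{e^{2\sqrt{\xi Ib}-\xi I}}{\sqrt{\xi Ib}}\ ,\qquad
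\PP\sim\frac e4\cdot\frac\xi\eps\cdot\frac{e^{2\sqrt{\xi Ib}-\xi I}}{\sqrt{\xi Ib}}\ .
\end{align}
The limiting taper solves $G'=1-G^2$, so it is a hyperbolic tangent. With $g=\sqrt\omega$, integration gives $K(\omega)=\frac14(1+g)^2e^{2-2g}$. By Corollary~\ref{cor:frontier}, the efficiencies along the frontier are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccccc}
$g$ & $0$ & $1/4$ & $1/2$ & $3/4$ & $\to1$\\\hline
Pollak: $(1+g)(1+g+g^2)e^{-2g}$ & $1$ & $0.995$ & $0.966$ & $0.903$ & $0.812$\\
Lorden: $\frac14g(1+g)^2e^{2-2g}$ & $0$ & $0.438$ & $0.765$ & $0.947$ & $1$
\end{tabular}
\end{center}
These are limiting values. They show that exact optimization of the average is expensive: giving up half a percent of it raises the Lorden efficiency from zero to about $44\%$.

\section{Concluding Remarks}\label{sec:end}

For one weak change in the regime~\eqref{eq:regime}, we have determined the first-order room for improvement in~\cite{TH}. The average bound cannot be lowered for Pollak's criterion. For Lorden's criterion it can be lowered by exactly the factor $K(0)$, which lies between $1$ and $e$. The Lorden performance of the TSR rules can be raised by an unbounded factor, and a slightly shortened moving sum achieves the optimum.

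We have not determined the constants when $\xi I/\log\eps$ has a limit strictly between $0$ and $1$, or when there are several episodes. The bound $1/e$ on the ratio of the minimax values is proved only under~\eqref{eq:regime}.

\appendix

\section{Proof of Lemma~\ref{lem:scales}}\label{app:scales}

The functions $\psi(x)/x^2$ and $h(x)/x^2$ extend to positive continuous functions on $[0,\bar\zeta]$, and $h$ is strictly increasing. Hence $\zeta\to\zeta_\infty$, $I\asymp\eta^2$ and $b\asymp\xi\zeta^2$, and the claims about $\zeta'$ follow.

The first two limits in~\eqref{eq:regime} give $b\to\infty$ and $\kappa\asymp(b/(\xi I))^{1/2}\to\infty$. Thus $\eta\to0$ and $k\asymp1/(\eta\zeta)\to\infty$. It follows that
\[
k\eta^2\asymp\frac1\kappa\ ,\qquad \frac\xi k\asymp\sqrt{\xi Ib}\ ,\qquad \frac{\kappa\xi}k=\xi\psi(\zeta)\asymp b\ ,\qquad k\sqrt b\asymp\frac{\sqrt\xi}\eta=\eps e^{-b}\ .
\]
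Next, $\log(\eps/\xi)=b-\frac12\log(\eta^2\xi)\sim b$, since eventually $1/b\le\eta^2\xi\le b$. Finally, $c=1/k-\psi(\eta)\sim1/k$, and
\[
c\xi+b/\kappa=\xi\,(\psi(\zeta)+h(\zeta))/\kappa-\xi\psi(\eta)=\log\Lambda\ .
\]

\section{Proof of Lemma~\ref{lem:finite}}\label{app:finite}

Extend the data to $t\le0$ by independent $F_0$ samples that the rule does not see. Let $\mathcal G_t$ be generated by the auxiliary randomness and all samples up to time $t$. Let $Q_\gamma$ be the event that $|\log(\ell_{\gamma-i}\cdots\ell_{\gamma-1})|\le\delta$ for $1\le i\le D$. Put $v_\gamma\dff\rho+\omega\mathbf 1_{Q_\gamma}$, which is $\mathcal G_{\gamma-1}$-measurable, and
\[
\widetilde W_t\dff\sum_{\gamma=\max\{1,t-\xi+1\}}^tv_\gamma\,\ell_\gamma\cdots\ell_t\ .
\]

\paragraph{Step 1: Lower bound on $\E_\infty[\widetilde W_\tau]$.}
Change measure on each event $\{\tau=t\}$, and then apply~\eqref{eq:lorden} on $Q_\gamma$. This gives
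\[
\E_\infty[\widetilde W_\tau]=\sum_{\gamma\ge1}\E_\gamma[v_\gamma;\gamma\le\tau<\gamma+\xi]\ \ge\ \rho\A(\tau)\E_\infty[\tau]+\omega\LL(\tau)\sum_{\gamma\ge1}\P_\infty(Q_\gamma,\tau\ge\gamma)\ .
\]
The event $Q_\gamma$ is independent of $\{\tau\ge\gamma-D\}$. Therefore
\[
\sum_{\gamma\ge1}\P_\infty(Q_\gamma^c,\tau\ge\gamma)\le\alpha\sum_{\gamma\ge1}\P_\infty(\tau\ge\gamma-D)=\alpha(\E_\infty[\tau]+D)\le2\alpha\,\E_\infty[\tau]\ .
\]
So $\E_\infty[\widetilde W_\tau]/\E_\infty[\tau]$ is at least the left side of~\eqref{eq:finite}.

\paragraph{Step 2: Upper bound on $\E_\infty[\widetilde W_\tau]$.}
Fix $i\ge1$ and the block $B_i\dff\{(i-1)j+1,\dots,ij\}$. Let
\[
R_t\dff\sum_{\gamma=ij-N+1}^tv_\gamma\,\ell_\gamma\cdots\ell_t\ .
\]
Then $\widetilde W_t\le R_t$ for $t\in B_i$. Since $R_t=(R_{t-1}+v_t)\ell_t$, the process $(R_t-\lambda)^+$ is a $\{\mathcal G_t\}$-submartingale under $\P_\infty$. Reading the data backward from time $ij$ shows that $R_{ij}$ has the law of $V$. It is also independent of $\mathcal G_{ij-N-D}$. Hence
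\[
\E_\infty[(\widetilde W_\tau-\lambda)^+;\tau\in B_i]\le\E_\infty[(R_{ij}-\lambda)^+;\tau\in B_i]\le\P_\infty(\tau>ij-N-D)\,\E_\infty[(V-\lambda)^+]\ .
\]
The probabilities on the right sum over $i$ to at most $(\E_\infty[\tau]+N+D)/j\le2\E_\infty[\tau]/j$. Thus
\[
\E_\infty[\widetilde W_\tau]\le\lambda+\frac2j\,\E_\infty[\tau]\,\E_\infty[(V-\lambda)^+]\ .
\]
Dividing by $\E_\infty[\tau]\ge\eps$ completes the proof.

\section{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

The function $\Psi$ is strictly convex, with $\Psi(0)=\Psi(1)=0$. So it is nondecreasing on $\{0,\dots,m\}$, $\Psi(m)>0$, and $0\le\Psi(i)/\Psi(m)\le i/m$.

Write $\sum_{i\le n}L_i=\int_0^nL_{\lceil t\rceil}\,dt$. By the binomial theorem,
\[
U_n(a)^m=\sum_{p=0}^m\frac{m!}{p!}\,a^p\rho^{m-p}\int_{0<t_1<\dots<t_{m-p}<n}L_n^p\prod_{l}L_{\lceil t_l\rceil}\,dt_1\cdots dt_{m-p}\ .
\]
For fixed $p$ and $(t_l)$, put $\nu(t)\dff p+\#\{l:t_l>t\}$. The factor $\ell_i$ appears in the integrand with exponent $\nu(i-1)$. As $\Psi(\nu(t))$ is nonnegative and nonincreasing, the logarithm of the expected integrand is
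\[
\sum_{i=1}^n\Psi(\nu(i-1))\le\Psi(m)+\int_0^n\Psi(\nu(t))\,dt=(n+1)\Psi(m)-\sum_{i=p}^{m-1}u_i\,(\Psi(m)-\Psi(i))\ .
\]
Here $u_i$ is the length of $\{t\in(0,n):\nu(t)=i\}$. The map $(t_l)\mapsto(u_p,\dots,u_{m-1})$ is injective and preserves volume. Integrating each $u_i$ over $(0,\infty)$ bounds the expectation of the $p$th term by
\[
e^{(n+1)\Psi(m)}\,\frac{m!}{\Psi(m)^m}\,\frac{(a\Psi(m))^p}{p!}\prod_{i=p}^{m-1}\frac\rho{1-\Psi(i)/\Psi(m)}\ .
\]
The last product is at most the product in~\eqref{eq:moment}. Summing over $p$ proves~\eqref{eq:moment}.

For~\eqref{eq:norm}, take $m=\lceil\kappa\rceil$ and use $\|\cdot\|_\kappa\le\|\cdot\|_m$. We have $m\eta\sim\zeta$ and $m\psi(\eta)=o(\psi(\zeta))$. By Lemma~\ref{lem:scales}, $\Psi(m)/m\sim1/k$ and $\Psi(\lfloor gm\rfloor)/\Psi(m)\to\phi(g)$. Stirling's formula gives $(m!)^{1/m}/\Psi(m)\sim k/e$. The $m$th root of the product in~\eqref{eq:moment} tends to $K(\omega)$ by dominated convergence, with dominating function $-\log(1-g)$.

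\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

We use the Berry--Esseen theorem~\cite[Ch.~XVI]{Feller}. Consider independent centered summands whose sum has variance $s^2$ and whose third absolute moments add to $\mu_3$. The distribution function of the standardized sum is then within $6\mu_3/s^3$ of the standard normal one.

Under exponential tilts in $[0,\bar\zeta]$, the variance of $Z_1$ is bounded away from $0$ and its third absolute moment is bounded. So in both parts the approximation error is $O(\xi^{-1/2})=O(b^{-1/2})$.

\paragraph{Part 1.}
Let $\P'$ tilt each $Z_i$ by $\zeta$, and put $S\dff\kappa\log(L_n/x)$. Then
\[
\P_\infty(L_n\ge x)=(e^{cn}/x)^\kappa\,\E'[e^{-S};S\ge0]\ .
\]
Up to an additive constant, $S$ equals $\zeta\sum_{i\le n}Z_i$, whose variance is of order $b$. Every unit interval therefore has probability $O(b^{-1/2})$ for $S$. Summing over unit intervals shows that the last expectation is $O(b^{-1/2})$, uniformly in $x$. Integrating this tail bound from $x$ to $\infty$, with $\kappa\ge2$, proves the claim.

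\paragraph{Part 2.}
Let $\P'$ tilt $Z_i$ by $\zeta'w_i$, and put $S\dff\zeta'\sum_iw_i(Z_i-\psi'(\zeta'w_i))$. The probability in question equals
\[
\exp\Big(-\sum_ih(\zeta'w_i)\Big)\,\E'[e^{-S};S\ge0]\ .
\]
Under $\P'$, the variable $S$ is centered with variance of order $b$. For a sufficiently large constant $T$, the normal approximation gives $\P'(0\le S\le T)\ge b^{-1/2}$ for large $\eps$. So the expectation is at least $e^{-T}b^{-1/2}$.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix $\delta\in(0,1)$ and an integer $J\ge1$. Apply Lemma~\ref{lem:finite} with $j=\lceil\delta k\rceil$ and $D=Jj$. By Lemma~\ref{lem:scales}, $N+D\le\eps$ eventually, $D\psi(\eta)\to0$, and $D\eta^2\to0$. Kolmogorov's inequality then gives $\alpha\le4D\eta^2/\delta^2\to0$.

\paragraph{Step 1: The oldest $D$ terms.}
Let $V'\dff\sum_{n=1}^D(\rho+\omega\chi_n)L_n$. We claim that
\begin{align}\label{eq:dominate}
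V'\le e^{2\delta}\max_{n\in\{j,2j,\dots,Jj\}}U_n(D-n+j)\ .
\end{align}
If $\chi_1=\dots=\chi_D=0$, then $V'\le U_D(j)$. Otherwise, let $n^*$ be the least index with $\chi_{n^*}=1$, and let $n=j\lceil n^*/j\rceil$. For $n^*\le i\le D$ we have $L_i\le e^\delta L_{n^*}\le e^{2\delta}L_n$. There are at most $D-n+j$ such indices, each with coefficient at most $1$. The indices below $n^*$ have coefficient $\rho$. This proves~\eqref{eq:dominate}.

The $L^\kappa$ norm of a maximum of $J$ variables is at most $J^{1/\kappa}$ times the largest of their norms, and $J^{1/\kappa}\to1$. Hence~\eqref{eq:norm} gives
\begin{align}\label{eq:Vprime}
\|V'\|_\kappa\le(1+o(1))\,K(\omega)\,k\,e^{(J+3)\delta-1}\ .
\end{align}

\paragraph{Step 2: The whole window.}
Put $n_1=\lfloor\xi/2\rfloor$ and $n_2=N-D$, so that $n_1<n_2$ eventually. Write $V=V_0+L_{n_1}V_1$, where $V_0$ collects the terms with $n\le n_1$. Then $V_1$ is independent of $L_{n_1}$.

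The terms with $n>n_2$ add up to $L_{n_2}$ times an independent copy of $V'$. For the other terms, bound the coefficients by $1$ and use $\|\sum_{i\le n}L_i\|_\kappa\le e^{cn}/(1-e^{-c})\le2ke^{cn}$. Since $e^{cn_2}\sim e^{c\xi+(1-J)\delta}$, Minkowski's inequality and~\eqref{eq:Vprime} give
\[
\|V_0\|_\kappa\le2ke^{c\xi/2}\ ,\qquad e^{cn_1}\|V_1\|_\kappa\le(1+o(1))\,\Gamma ke^{c\xi}\ ,\qquad \Gamma\dff K(\omega)e^{4\delta-1}+2e^{(1-J)\delta}\ .
\]

\paragraph{Step 3: Tails.}
Take $\lambda=\lambda_0+\lambda_1$, with $\lambda_0=\delta k\Lambda$ and $\lambda_1=e^\delta\Gamma k\Lambda$. Recall that $\Lambda^\kappa=e^{\kappa c\xi+b}$. Because $c\xi\to\infty$ and $\kappa c\xi\asymp b$,
\[
\E_\infty[(V_0-\lambda_0)^+]\le\lambda_0\Big(\frac{\|V_0\|_\kappa}{\lambda_0}\Big)^\kappa\le\lambda_0e^{-b}\Big(\frac2\delta\,e^{-c\xi/2}\Big)^\kappa=o\Big(\frac{\lambda_0e^{-b}}{\sqrt b}\Big)\ .
\]
Conditioning on $V_1$ and applying Lemma~\ref{lem:tail}(1) gives
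\[
\E_\infty[(L_{n_1}V_1-\lambda_1)^+]\le\frac{C\lambda_1}{\sqrt b}\Big(\frac{e^{cn_1}\|V_1\|_\kappa}{\lambda_1}\Big)^\kappa\le\frac{C\lambda_1e^{-b}}{\sqrt b}\,e^{-(\delta-o(1))\kappa}=o\Big(\frac{\lambda_1e^{-b}}{\sqrt b}\Big)\ .
\]
By~\eqref{eq:rel} and $j\asymp k$, the last term of~\eqref{eq:finite} is $o(\lambda/\eps)$. The supremum in the theorem is therefore at most
\[
(1+o(1))\,\lambda/\eps=(1+o(1))\,e\,(\delta+e^\delta\Gamma)\,\Pi\ .
\]
Let $J\to\infty$ and then $\delta\to0$.

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

\paragraph{Step 1: The inspection rate.}
At most $D=o(\xi)$ weights differ from $1$, so $(\xi-D)h(x)\le\sum_ih(xw_i)\le\xi h(x)$. Also $\kappa=o(b)$ by~\eqref{eq:rel}. Hence $\zeta'$ exists and $h(\zeta')\sim h(\zeta)$, which implies $\zeta'\sim\zeta$. By Lemma~\ref{lem:tail}(2) and~\eqref{eq:rel},
\[
\P_\infty(Y\ge y)\ge C^{-1}b^{-1/2}e^{-b+\sqrt\kappa}\asymp e^{\sqrt\kappa}\,k/\eps\ .
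\]
Thus $qk\to0$.

\paragraph{Step 2: The threshold.}
Put $\pi_p\dff G_{p+1}-G_p$ for $0\le p<M$. These numbers sum to $1-g_\omega$. For $1\le p<M$ we have $1-\phi(G_p)\le\sigma(G_{p-1})=k\pi_{p-1}$. Therefore
\[
\sum_{i=1}^\xi(1-\phi(w_i))=a+\sum_{p=1}^{M-1}(1-\phi(G_p))\le g_\omega k+(1-g_\omega)k=k\ .
\]
Only $O(k)$ weights differ from $1$. The uniform convergence in Lemma~\ref{lem:scales} thus gives $\sum_i\psi(\zeta'w_i)\ge(\xi-k-o(k))\psi(\zeta')$.

By the definition of $\zeta'$, we have $\zeta'y=b-\sqrt\kappa+\sum_i\psi(\zeta'w_i)$. By convexity of $\psi$, we have $b+\xi\psi(\zeta')\ge\xi\zeta'\psi'(\zeta)$. Moreover $\eta\sqrt\kappa/\zeta'\to0$ and $k\eta\psi(\zeta')/\zeta'\to1$. Combining these facts yields
\begin{align}\label{eq:y}
\eta y-\xi\psi(\eta)\ge\log\Lambda-1-o(1)\ .
\end{align}

\paragraph{Step 3: From the linear statistic to $U$.}
Write $U$ as the convex combination
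\[
U=g_\omega\cdot\frac{aL_{n_0}}{g_\omega}+\sum_{p=0}^{M-1}\pi_p\cdot\frac{\rho L_{n_0-p}}{\pi_p}\ .
\]
The first term is omitted if $\omega=0$, and the sum is empty if $\omega=1$. The weights $w_i$ were chosen so that
\[
g_\omega\log L_{n_0}+\sum_p\pi_p\log L_{n_0-p}=\sum_iw_i\log\ell_i\ \ge\ \eta Y-\xi\psi(\eta)\ .
\]
Apply Jensen's inequality, and use $a\sim g_\omega k$ and $\pi_p\le\sigma(G_p)/k$. This gives
\[
\log U\ge\log k+\sum_p\pi_p\log\frac\rho{\sigma(G_p)}+\eta Y-\xi\psi(\eta)-o(1)\ .
\]
The sum is a Riemann sum of mesh at most $1/k$, and it tends to $\log K_\delta(\omega)$. Together with~\eqref{eq:y} and $\eps\Pi=k\Lambda/e$, this proves~\eqref{eq:U}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The upper bound follows from Theorem~\ref{thm:upper} and $\LP\le\A$. For the lower bound, fix $\delta$ and write $\tau=\tau_{\omega,\delta}$.

\paragraph{Step 1: Feasibility.}
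The association inequality~\cite{EPW} states that coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance, whenever it exists. The event that $t$ is inspected and $Y_t\ge y$ is nondecreasing in the $Z_i$ and in the inspection indicators. Under $\P_\infty$ it has probability $1/\eps$. Hence $\P_\infty(\tau>t)\ge(1-1/\eps)^t$, and $\E_\infty[\tau]\ge\eps$. These events are independent at times $\xi,2\xi,\dots$, so the ARL is finite.

\paragraph{Step 2: Success probabilities.}
Fix $\gamma$. For $\xi-D<n\le\xi$, let $H_n$ be the event that $Y_{\gamma+n-1}\ge y$ and that $\gamma+n-1$ is the only inspected time among the last $D$ times of the admissible window. These events are disjoint. On $\{\tau\ge\gamma\}$, each of them implies success. Reversing time and changing measure gives
\[
\P_\gamma(H_n)=q(1-q)^{D-1}\beta_n\ ,\qquad \beta_n\dff\E_\infty[L_n;Y\ge y]\ .
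\]

If $n>n_0$, then $H_n$ involves only samples and inspections from time $\gamma$ on. Also $\beta_n=\beta_{n_0}$, because $Y$ depends only on $Z_1,\dots,Z_{n_0}$. Therefore
\[
\LL(\tau)\ge q(1-q)^D\,a\,\beta_{n_0}\ .
\]

For Pollak's criterion, consider the event that $\tau\ge\gamma-D$ and no time in $[\gamma-D,\gamma-1]$ is inspected. It is contained in $\{\tau\ge\gamma\}$, and its probability is at least $(1-q)^D\P_\gamma(\tau\ge\gamma)$. It is independent of each $H_n$, since $H_n$ involves only samples after time $\gamma-D$ and inspections from time $\gamma$ on. Therefore
\[
\LP(\tau)\ge q(1-q)^{2D}\Big(a\beta_{n_0}+\sum_{n=\xi-D+1}^{n_0}\beta_n\Big)\ .
\]

\paragraph{Step 3: Conclusion.}
We have $qD\to0$ and $q\,\P_\infty(Y\ge y)=1/\eps$. So Lemma~\ref{lem:filter} gives
\[
\rho\LP(\tau)+\omega\LL(\tau)\ge q(1-q)^{2D}\,\E_\infty[U;Y\ge y]\ge(K_\delta(\omega)-o(1))\,\Pi\ .
\]
The integrand in~\eqref{eq:K} vanishes for $g\le g_\omega$. Monotone convergence thus gives $K_\delta(\omega)\uparrow K(\omega)$ as $\delta\downarrow0$. A diagonal choice of $\delta$ completes the proof.

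\section{Proof of Theorem~\ref{thm:tsr}}\label{app:tsr}

The first statement is Corollary~\ref{cor:frontier} for $\A$ with $\omega=0$. An asymptotically Pollak-optimal rule meets its hypothesis, because $\LP\le\A\le\PA\sim\PP$. It remains to treat constant boundaries.

\paragraph{Step 1: The worst onset.}
Let $p(A)\dff\P_1(\tau^{\rm c}_A\le\xi)$. For $\gamma\le t<\gamma+\xi$, we have $W_t\ge\sum_{i=\gamma}^t\ell_i\cdots\ell_t$. Under $\P_\gamma$, the right side reaches $A$ within the window with probability $p(A)$, independently of the past. Equality holds at $\gamma=1$, so
\[
\LL(\tau^{\rm c}_A)=\LP(\tau^{\rm c}_A)=p(A)\ .
\]
If $p(A)>0$, then $\P_\infty(\tau^{\rm c}_A\le\xi)>0$. The same comparison on disjoint windows then shows that $\E_\infty[\tau^{\rm c}_A]<\infty$.

\paragraph{Step 2: A lower bound on the boundary.}
Fix $\delta'\in(0,1)$ and put $A_0\dff(1-\delta')K(0)\eps\Pi$. Use the construction of Section~\ref{sec:attain} with $\omega=0$, taking $\delta$ so small that $K_\delta(0)>(1-\delta')K(0)$. For large $\eps$, Lemma~\ref{lem:filter} gives $\sum_{n\le\xi}L_n\ge U\ge A_0$ on $\{Y\ge y\}$.

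The association inequality, applied conditionally on $Z_1,\dots,Z_n$, gives $\E_\infty[L_\xi;Y\ge y]\ge\E_\infty[L_n;Y\ge y]$ for $n\le\xi$. Reversing time, we obtain
\[
p(A_0)\ge\E_\infty[L_\xi;Y\ge y]\ge\frac1D\,\E_\infty[U;Y\ge y]\ge\frac{A_0}{\eps\,qD}\ .
\]
Since $qD\to0$, we have $p(A_0)/\Pi\to\infty$. As $\PL\sim\Pi$, the rule $\tau^{\rm c}_{A_0}$ eventually has ARL below $\eps$. So every boundary with ARL at least $\eps$ exceeds $A_0$. Because $\delta'$ is arbitrary, \eqref{eq:identity} now gives the third statement.

\paragraph{Step 3: The efficiency.}
Let $A$ have ARL at least $\eps$. We may assume $p(A)>0$. Choose between $\tau^{\rm c}_A$ and $\tau^{\rm c}_{A_0}$ at time zero, with probabilities that make the ARL exactly $\eps$, and call the resulting rule $\tau'$.

Since $W_{\tau'}\ge A_0$, identity~\eqref{eq:identity} gives $\A(\tau')\ge(1-\delta')K(0)\Pi$. Since both boundaries are at most $A$, the comparison in Step~1 gives $\LL(\tau')\ge p(A)$. By Theorem~\ref{thm:upper}, for every $\omega\in(0,1)$,
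\[
\limsup_{\eps\to\infty}\frac{p(A)}{\Pi}\le\frac{K(\omega)-(1-\omega)(1-\delta')K(0)}{\omega}\ .
\]
Let $\delta'\to0$ and then $\omega\to0$. The right side tends to $K'(0)+K(0)=0$. Since $\PP\ge\PL\sim\Pi$, the second statement follows.

\end{document}
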